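# Sign-Rank vs. Discrepancy via Random Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatami, Hosseini, and Lovett used Fourier analysis and exponential sums modulo a prime to construct a $2^n\times 2^n$ sign matrix with sign-rank 3 and discrepancy $O(n2^{-n/8})$. We give a one-page elementary proof of their theorem. The hard distribution is obtained by rounding a random real line, and its analysis consists of the Cauchy–Schwarz inequality and a change of variables.

The proof also gives the stronger bound $O(\sqrt n\,2^{-n/4})$, and a short extra argument removes the factor $\sqrt n$. By a lower bound of Ahmed, Cheung, Hatami, and Sareen, the exponent $1/4$ is optimal.

**Key words and phrases:** communication complexity, sign-rank, discrepancy, half-planes

## 1 Introduction

Consider a function $f:\mathcal X\times\mathcal Y\to\{-1,1\}$ on finite sets, which we identify with its matrix. The *sign-rank* $\mathbf{rk}_\pm(f)$ is the least rank of a real matrix $M$ with $f(u,v)M_{u,v}>0$ for all $u,v$. The *discrepancy* of $f$ is

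$$\mathrm{Disc}(f)=\min_\nu\ \max_{A\subseteq\mathcal X,\,B\subseteq\mathcal Y}\ \left|\mathbb E_{(\mathbf u,\mathbf v)\sim\nu}\left[f(\mathbf u,\mathbf v)1_A(\mathbf u)1_B(\mathbf v)\right]\right|,$$

where $\nu$ ranges over the probability distributions on $\mathcal X\times\mathcal Y$.

Hatami, Hosseini, and Lovett [9, Theorem 1.4] showed that a function on $n$-bit inputs can have sign-rank 3 and discrepancy $O(n2^{-n/8})$. Their function only asks on which side of a line a point lies, but its analysis takes several pages of Fourier and number-theoretic estimates.

**Problem 1.1.** Is there a direct reason why points and half-planes have small discrepancy?

We give such a reason, and it leads to a better bound.

**Theorem 1.2 (Main Theorem).** *For every $n\ge8$, there is an explicit function $f:\{0,1\}^n\times\{0,1\}^n\to\{-1,1\}$ with $\mathbf{rk}_\pm(f)=3$ and $\mathrm{Disc}(f)=O(\sqrt n\,2^{-n/4})$.*

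The proof is self-contained and uses no Fourier analysis, primes, or smoothing noise. Changing one step gives the following refinement.

**Theorem 1.3.** *The function in Theorem 1.2 satisfies $\mathrm{Disc}(f)=O(2^{-n/4})$.*

This is optimal up to a factor of $O(n)$. Indeed, Ahmed, Cheung, Hatami, and Sareen [1] proved that the membership matrix of any $N$ points and $N$ half-planes has discrepancy $\Omega(N^{-1/4}/\log N)$. Every matrix of sign-rank 3 takes this form after negating some columns: perturb and rescale the column vectors of a rank-3 factorization so that their last coordinates are $\pm1$. Negating columns changes the discrepancy by a factor of at most 2.

### 1.1 Connections to learning theory and communication complexity

The *margin* of $f$ is the supremum of $\min_{u,v}f(u,v)\langle p_u,q_v\rangle$ over unit vectors $p_u,q_v$ in any dimension. Linial and Shraibman [11] showed that it lies between $\mathrm{Disc}(f)$ and $8\,\mathrm{Disc}(f)$. Theorem 1.3 therefore improves the margin bound $O(N^{-1/8}\log N)$ of [9].

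**Corollary 1.4.** *There are $N\times N$ matrices, with $N=2^n$, whose sign-rank is 3 and whose margin is $O(N^{-1/4})$.*

In communication complexity, the unbounded-error cost satisfies $\mathrm{UPP}(f)\le\log\mathbf{rk}_\pm(f)+2$ [12]. The weakly unbounded-error cost satisfies $\mathrm{PP}(f)\ge\log(1/\mathrm{Disc}(f))$ [7]. Thus Theorem 1.2 gives an elementary proof of the separation $\mathrm{UPP}(f)=O(1)$ versus $\mathrm{PP}(f)=\Omega(n)$ from [9].

### 1.2 Related work

Babai, Frankl, and Simon [3] asked whether the two unbounded-error models differ. Buhrman, Vereshchagin, and de Wolf [4] and Sherstov [13] independently showed that they do. Sherstov [14] later obtained sign-rank $O(n)$ with discrepancy $2^{-\Omega(n)}$, and constant sign-rank was first reached in [9].

The closest subsequent work is that of Ahmed, Cheung, Hatami, and Sareen [1]. Their argument is also Fourier-analytic, and gives $N\times N$ half-plane matrices of discrepancy $O(N^{-1/6}\log^{3/2}N)$. This is the best previous bound that we know of.

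Several ideas in our proof come from earlier work.

- Comparing inputs just above a line with their translates just below it is the strategy of [9]. Göös, Harms, Richter, and Sofronova [8] also compare a line with a vertical translate, in a Fourier-analytic lower bound for point–line incidence.
- In geometric discrepancy theory, Chazelle, Matoušek, and Sharir [6], building on Alexander [2], take a second moment over random lines and use finite differences to make the cross terms small. They study two-colorings of point sets rather than rectangles in a matrix, but Sections 4.1 and 4.2 rest on the same principle.
- Passing through a continuous problem appears in the sign-rank lower bounds of Hatami, Hosseini, and Meng [10] and of Bun and Juvekar [5]. The latter also leave a gap around the decision boundary so that rounding preserves signs.

Our contribution is a hard distribution for which these ideas reduce the theorem to a one-variable integral estimate.

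### 1.3 Proof overview

Fix an integer $m\ge4$. Alice holds $(i,j)\in[4m]^2$, which describes the line with slope $i/m$ and intercept $j$. Bob holds a point $(x,y)\in[4m]^2$. They must decide whether the point lies above the line:

$$f_m\big((i,j),(x,y)\big)=\operatorname{sign}\Big(y-\frac im\,x-j\Big).$$

**Theorem 1.5 (Main result; technical version).** *For every $m\ge4$,*

$$\mathbf{rk}_\pm(f_m)=3\qquad\text{and}\qquad\mathrm{Disc}(f_m)\le\sqrt{\frac{18+16\ln m}{m}}.$$

Theorem 1.2 follows by taking $m=2^{\lfloor n/2\rfloor-2}$. Each input is then a string of $2\lfloor n/2\rfloor$ bits, and if $n$ is odd, the players ignore their last bit.

**Step 1: rounding a random real line.** We draw a line with real slope and intercept. Alice receives its rounded coefficients. Bob receives a grid point about two units above or below it, in a random column. Two units suffice to absorb the rounding errors, so the analysis can work with the real line throughout.

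**Step 2: near-orthogonality of the columns.** Fix a set $B$ of points. Each column contributes the difference between the indicator of $B$ above the line and the indicator of $B$ below it. As a function of the height of the line, this difference telescopes, so its integral over any interval is $O(1)$. If we fix the height in one column and vary the slope, the height $d$ columns away sweeps an interval of length $d$. The two contributions therefore have correlation $O(1/d)$, and the sum over $m$ columns has second moment $O(m\log m)$.

Real slopes are what make this step easy. With integer slopes, the second height would run over an arithmetic progression of step $d$, along which nothing need telescope.

**Paper organization.** Section 2 fixes notation, and Section 3 computes the sign-rank. The discrepancy bound is proved in Section 4, and is complete at the end of Section 4.1. Two supplements follow: Section 4.2 proves Theorem 1.3, and Section 4.3 treats the specific functions of [9] and [1].

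## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. We set $\operatorname{sign}(t)=1$ for $t>0$ and $\operatorname{sign}(t)=-1$ for $t\le0$. Bold letters denote random variables.

**Discrepancy.** To bound $\mathrm{Disc}(f)$ from above, it suffices to give one distribution $\nu$ and to bound the absolute value of

$$\mathrm{Disc}_\nu^{A\times B}(f)=\mathbb E_{(\mathbf u,\mathbf v)\sim\nu}\left[f(\mathbf u,\mathbf v)1_A(\mathbf u)1_B(\mathbf v)\right]$$

for all $A,B$. Since $\nu$ may be supported on a submatrix, the discrepancy of a matrix is at most that of any of its submatrices.

**Integrals.** A *step function* is a finite linear combination of indicators of bounded intervals. Every integrand below is bounded and measurable, and has bounded support within its domain of integration. We may therefore exchange the order of integration freely.

## 3 The sign-rank is 3

The matrix with entries

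$$my-ix-mj-\tfrac12=\left\langle\left(-i,\ m,\ -mj-\tfrac12\right),\ (x,y,1)\right\rangle$$

has rank at most 3, has no zero entries, and has the signs of $f_m$. Hence $\mathbf{rk}_\pm(f_m)\le3$.

Three lines through the origin cut $\mathbb R^2$ into at most six sectors. So in a matrix of sign-rank at most 2, the columns show at most six sign patterns on any three rows. The following submatrix of $f_m$ shows seven, and hence $\mathbf{rk}_\pm(f_m)=3$.

| $(i,j)$ | line | $(1,4)$ | $(1,5)$ | $(1,6)$ | $(1,9)$ | $(3,10)$ | $(5,13)$ | $(5,14)$ |
|---|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $(m,7)$ | $x+7$ | − | − | − | + | − | + | + |
| $(2m,3)$ | $2x+3$ | − | − | + | + | + | − | + |
| $(3m,1)$ | $3x+1$ | − | + | + | + | − | − | − |

## 4 The discrepancy bound

Choose, uniformly and independently, real numbers $\mathbf a\in(0,1]$ and $\mathbf b\in(m,2m]$, an integer $\mathbf x\in[m]$, and a sign $\boldsymbol\sigma\in\{-1,1\}$. The hard distribution $\nu$ is the law of $((\mathbf i,\mathbf j),(\mathbf x,\mathbf y))$, where

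$$\mathbf i=\lceil m\mathbf a\rceil,\qquad\mathbf j=\lceil\mathbf b\rceil,\qquad\mathbf y=\lceil\mathbf a\mathbf x+\mathbf b+2\boldsymbol\sigma\rceil.$$

The height $\mathbf t=\mathbf a\mathbf x+\mathbf b$ lies in $(m,3m]$, so all four coordinates lie in $[4m]$. Since $\mathbf x\le m$, Alice's line satisfies

$$\mathbf t\le\frac{\mathbf i}{m}\,\mathbf x+\mathbf j<\mathbf t+2.$$

If $\boldsymbol\sigma=1$ then $\mathbf y\ge\mathbf t+2$, and if $\boldsymbol\sigma=-1$ then $\mathbf y<\mathbf t$. In both cases,

$$f_m\big((\mathbf i,\mathbf j),(\mathbf x,\mathbf y)\big)=\boldsymbol\sigma.$$

Fix $A,B\subseteq[4m]^2$. For $x\in[m]$ and real $t,a,b$, define

$$h_x(t)=1_B(x,\lceil t\rceil),\qquad g_x(t)=h_x(t+2)-h_x(t-2),\qquad G(a,b)=\sum_{x=1}^m g_x(ax+b).$$

Alice's input depends only on $\mathbf a$ and $\mathbf b$. Averaging first over $\boldsymbol\sigma$ and $\mathbf x$ therefore gives

$$\mathrm{Disc}_\nu^{A\times B}(f_m)=\mathbb E\left[\boldsymbol\sigma\,1_A(\mathbf i,\mathbf j)\,h_{\mathbf x}(\mathbf t+2\boldsymbol\sigma)\right]=\frac1{2m}\,\mathbb E\left[1_A(\mathbf i,\mathbf j)\,G(\mathbf a,\mathbf b)\right].$$

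The pair $(\mathbf a,\mathbf b)$ has density $1/m$ on its range, so by Cauchy–Schwarz,

$$\mathrm{Disc}_\nu^{A\times B}(f_m)^2\le\frac{\mathbb E\left[G(\mathbf a,\mathbf b)^2\right]}{4m^2}\le\frac1{4m^3}\int_0^1\!\int_{\mathbb R}G(a,b)^2\,db\,da.\tag{4.1}$$

It remains to estimate this integral, which we do in Section 4.1.

**Lemma 4.1.** *For every $B\subseteq[4m]^2$,*

$$\int_0^1\!\int_{\mathbb R}G(a,b)^2\,db\,da\le8m^2(9+8\ln m).$$

Substituting into (4.1) gives $\mathrm{Disc}(f_m)^2\le(18+16\ln m)/m$, which proves Theorem 1.5.

### 4.1 Near-orthogonality of the columns

*Proof of Lemma 4.1.* The step function $h_x$ takes values in $\{0,1\}$ and vanishes outside $(0,4m]$. Hence $|g_x|\le1$ and $\int_{\mathbb R}|g_x|\le8m$. Moreover, the integral of $g_x$ over any interval $[p,q]$ telescopes:

$$\left|\int_p^q g_x\right|=\left|\int_{q-2}^{q+2}h_x-\int_{p-2}^{p+2}h_x\right|\le4.\tag{4.2}$$

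Expand $G^2$ as a sum over pairs $x,x'\in[m]$, and write $d=x'-x$. After the substitution $s=ax+b$, the pair $(x,x')$ contributes

$$\int_0^1\!\int_{\mathbb R}g_x(ax+b)\,g_{x'}(ax'+b)\,db\,da=\int_{\mathbb R}g_x(s)\left(\int_0^1g_{x'}(s+ad)\,da\right)ds.$$

If $d=0$, the inner integral on the right has absolute value at most 1. Otherwise it is the average of $g_{x'}$ over an interval of length $|d|$, so by (4.2) its absolute value is at most $4/|d|$. Using $\int_{\mathbb R}|g_x|\le8m$ and summing over all pairs, we obtain

$$\int_0^1\!\int_{\mathbb R}G(a,b)^2\,db\,da\le m\cdot8m\left(1+2\sum_{d=1}^{m-1}\frac4d\right)\le8m^2(9+8\ln m).\qquad\square$$

### 4.2 Removing the logarithm

If we weight the slopes by a tent function, the upper bound on the cross terms decays like $1/d^2$. Theorem 1.3 follows from the next proposition, with the same choice of $m$ as before.

**Proposition 4.2.** *For every $m\ge4$, we have $\mathrm{Disc}(f_m)\le11/\sqrt m$.*

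*Proof.* Let $W(a)=\max(2,|a|)-|a|$. This function is nonnegative, is at least 1 on $[0,1]$, and has integral 4. With $d=x'-x$ and the same substitution as above, the integral in (4.1) is at most

$$\int_{\mathbb R}W(a)\int_{\mathbb R}G(a,b)^2\,db\,da=\sum_{x,x'\in[m]}J_{x,x'},$$

where

$$J_{x,x'}=\int_{\mathbb R}W(a)\int_{\mathbb R}g_x(s)\,g_{x'}(s+ad)\,ds\,da.$$

The diagonal terms satisfy $J_{x,x}\le4\cdot8m=32m$. For $d\ne0$, set $\varepsilon=4/|d|$ and

$$r(a)=\int_{\mathbb R}h_x(s)\,h_{x'}(s+ad)\,ds\in[0,4m].$$

Expanding $g_x$ and $g_{x'}$ shows that the inner integral in $J_{x,x'}$ equals $2r(a)-r(a+\varepsilon)-r(a-\varepsilon)$. Shifting the variable $a$ in the last two terms gives

$$J_{x,x'}=\int_{\mathbb R}r(a)\big(2W(a)-W(a+\varepsilon)-W(a-\varepsilon)\big)\,da.$$

Since $\max(2,|a|)$ is convex,

$$2W(a)-W(a+\varepsilon)-W(a-\varepsilon)\le|a+\varepsilon|+|a-\varepsilon|-2|a|=2\max(\varepsilon-|a|,0).$$

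The right side has integral $2\varepsilon^2$. As $0\le r\le4m$, we get $J_{x,x'}\le8m\varepsilon^2=128m/d^2$. Therefore

$$\sum_{x,x'\in[m]}J_{x,x'}\le m^2\left(32+128\cdot\frac{\pi^2}{3}\right)\le484m^2,$$

and (4.1) yields $\mathrm{Disc}(f_m)^2\le121/m$. $\square$

### 4.3 The functions of earlier work

The functions studied in [9] and [1] all contain $f_m$, so our bounds apply to them as well.

**Corollary 4.3.** *For $K\ge16$, each of the following functions has discrepancy $O(K^{-1/2})$.*

1. *$\operatorname{sign}\langle u,v\rangle$, where $u,v\in\{-K,\dots,K\}^3$.*
2. *$\operatorname{sign}(z-u_1v_1-u_2v_2)$, where Alice holds $u\in[K]^2$ and an integer $z$ with $|z|\le3K^2$, and Bob holds $v\in[K]^2$.*
3. *The $\pm1$ indicator of $u_1v_1+v_2\ge u_2$, where $u,v\in[K]\times[K^2]$.*

*Proof.* Let $m=\lfloor K/4\rfloor$, and recall that $f_m=\operatorname{sign}(my-ix-mj)$. In the three cases, use the following inputs.

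1. $u=(-i,m,-j)$ and $v=(x,y,m)$.
2. $u=(i,m)$, $z=m(4m+1-j)$, and $v=(x,4m+1-y)$.
3. $u=(x,my)$ and $v=(i,mj)$.

In the first two cases the resulting submatrix is $f_m$. In the third it is the transpose of $-f_m$, which has the same discrepancy. Now apply Proposition 4.2. $\square$

The first function is the one described after Theorem 1.4 of [9]. The second, with $K=\Theta(2^{n/4})$, is the subject of Theorem 1.9 of [9], whose bound $O(n2^{-n/8})$ becomes $O(2^{-n/8})$. The third, with $N=K^3$, is the function of [1], whose bound becomes $O(N^{-1/6})$. Using Theorem 1.5 in place of Proposition 4.2 costs only a factor of $O(\sqrt{\log K})$, which still recovers all of these earlier bounds.
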